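\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{examp}{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Convex hulls of telescoping knapsacks and their intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We call a bounded integer knapsack telescoping if every weight is either at least the total weight of the preceding items or exactly the weight of a run of items immediately preceding it. Superincreasing, divisible and Fibonacci weights are telescoping, and remain so when items of weight one are added. We describe the convex hull of a telescoping knapsack with $n$ integer and $p$ bounded continuous variables in the original space, and separate over it in $\bigO(n^2+p\log p)$ operations. We also prove that the convex hull distributes over any finite number of convex constraints on the knapsack weight, each of which may have its own continuous variables. These results extend both main theorems of Gupte on superincreasing knapsacks. The distributive property can fail for weights that are superincreasing up to a factor $1-\varepsilon$.
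\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $(a_i,u_i)$, $i\in N:=\{1,\dots,n\}$, be pairs of positive integers and let $\HH:=\Z^n\cap[\zero,u]$. For a real capacity $b\ge\max_i a_i$ and positive real bounds $v_l$, $l\in M:=\{1,\dots,p\}$, we study the knapsack and the mixed integer knapsack
\[
K:=\{x\in\HH\colon a^\top x\le b\},\qquad
Q:=\Big\{(x,y)\in\HH\times[\zero,v]\colon a^\top x+\sum_{l\in M}y_l\le b\Big\}.
\]
We allow $p=0$, in which case $Q=K$.

Complete linear descriptions of these sets are available only for special weights; see the survey \cite{survey}. For \emph{divisible} weights, where $a_{i-1}\mid a_i$ for all $i\ge2$, Marcotte \cite{marcotte} and Pochet and Wolsey \cite{pw95} treated the $\le$- and $\ge$-sets without upper bounds, and Pochet and Weismantel \cite{pw98} treated $K$. Wolsey and Yaman \cite{wy} added continuous variables to the sets with unbounded integer variables, and Chen and Dai \cite{cd} gave combinatorial separation algorithms for the resulting polyhedra. For \emph{superincreasing} weights, where $a_j\ge\sum_{k<j}a_ku_k$ for all $j$, the binary case is due to Laurent and Sassano \cite{ls} and its two-sided version to Muldoon, Adams and Sherali \cite{mas}. Gupte \cite{gupte} settled the case of general bounds. His result uses the greedy solution $\theta$, given by
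\[
\theta_i:=\min\Big\{u_i,\Big\lfloor\big(b-\textstyle\sum_{k>i}a_k\theta_k\big)/a_i\Big\rfloor\Big\},\qquad i=n,\dots,1.
\]

\begin{thm}[{\cite[Theorems 2 and 3]{gupte}}]\label{thm:gupte}
Let $(a,u)$ be superincreasing and let $I$ be the support of $\theta$. Then $\conv K$ is defined by $\zero\le x\le u$ and
\begin{equation}\label{eq:gupte}
x_j+(u_j-\theta_j)\sum_{i\in I,\,i>j}\ \prod_{k\in I,\,j<k<i}(u_k+1-\theta_k)\,(x_i-\theta_i)\le\theta_j,\qquad j\in N.
\end{equation}
If $(w,u)$ is also superincreasing and $K':=\{x\in\HH\colon w^\top x\ge d\}$, then $\conv(K\cap K')=\conv K\cap\conv K'$.
\end{thm}

The sets in Theorem~\ref{thm:gupte} are intervals of the lexicographic order. Such intervals were also convexified by Adams, Belotti and Shen \cite{abs} and by Barbato, Grappe, Lacroix and Pira \cite{bglp}, and Conforti, De Santis, Di Summa and Rinaldi \cite{cddr} used the inequalities in a cutting plane algorithm. The lexicographic structure is lost once a continuous variable is present. For superincreasing $Q$ with $p=1$, Gupte gives an extended formulation but no description in the original variables.

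We extend both parts of Theorem~\ref{thm:gupte} to mixed integer sets and to the following class of weights.

\begin{defn}[Telescoping knapsack]\label{def:tel}
The pair $(a,u)$ is \emph{telescoping} if for every $j\in N$, either $a_j\ge\sum_{k<j}a_ku_k$, or
\[
a_j=q\,a_i+\sum_{i<k<j}a_ku_k\qquad\text{for some $i<j$ and $q\in\{1,\dots,u_i\}$.}
\]
\end{defn}

Telescoping weights are nondecreasing. The class contains the following families.
\begin{itemize}
\item Superincreasing weights.
\item Divisible weights with arbitrary bounds. Indeed, if $a_j<\sum_{k<j}a_ku_k$, then $a_j-\sum_{i<k<j}a_ku_k$ lies in $(0,a_iu_i]$ for some $i<j$, and it is a multiple of $a_i$.
\item Weights with $a_1=1$ and $a_j=u_{j-1}a_{j-1}+a_{j-2}$ for $j\ge3$, such as the Fibonacci numbers with binary variables.
\item Any telescoping sequence preceded by any number of items of weight one, with arbitrary bounds.
\end{itemize}
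Different weights may define the same set $K$. For instance, every superincreasing $K$ can be written with divisible weights. Example~\ref{ex:main} shows that a telescoping $K$ need not have a divisible or a superincreasing representation.

Section~\ref{sec:structure} shows that telescoping weights are exactly those for which the greedy algorithm holds a maximal packing after each of its steps. In Section~\ref{sec:hull}, our first main result, Theorem~\ref{thm:hull}, describes $\conv Q$ in the original variables for every $p$ and gives a separation algorithm. In Section~\ref{sec:inter}, our second main result, Theorem~\ref{thm:dist}, proves the distributive property for any finite number of mixed integer convex constraints. Both results rest on one fact: each point of $[\zero,u]$ has a decomposition into integer points that is simultaneously optimal for all concave functions of the weight.

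To our knowledge, Theorem~\ref{thm:hull} is new already for superincreasing weights with $p=1$. Theorem~\ref{thm:dist} appears to be new already for superincreasing weights with continuous variables, and for two-sided bounded knapsacks with divisible weights. We make no claim of novelty for a single row with divisible weights. There, a description follows from \cite{pw98} (after discretizing $y$, if the data are rational), and cutting planes are also the subject of a report of Hartmann \cite{hartmann} that we know only through citations.

We write $\e_i$ for the $i$th unit vector, $[\xi]^+:=\max\{0,\xi\}$, and $y(J):=\sum_{l\in J}y_l$. Convex combinations are written as expectations, and every random variable takes finitely many values. A function on a finite subset of $\R$ is \emph{concave} if its piecewise linear interpolation is concave.

\section{Structure of telescoping knapsacks}\label{sec:structure}

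For $i=1,\dots,n+1$, define the partial weight and its set of values by
\[
\sigma_i(x):=\sum_{k\ge i}a_kx_k,\qquad D_i:=\sigma_i(\HH).
\]
Thus $D_{n+1}=\{0\}$ and $D_i=D_{i+1}+a_i\{0,\dots,u_i\}$.

\begin{prop}\label{prop:structure}
The following are equivalent.
\begin{enumerate}
\item[(a)] $(a,u)$ is telescoping.
\item[(b)] For all $i\in N$ and $s\in D_{i+1}$,
\begin{equation}\label{eq:key}
D_i\cap[s,\,s+a_iu_i]=s+a_i\{0,\dots,u_i\}.
\end{equation}
\item[(c)] For all capacities $b\ge0$ and all $i\in N$, $\sigma_i(\theta)=\max\{s\in D_i\colon s\le b\}$.
\end{enumerate}
\end{prop}

\begin{proof}
A \emph{gap} of $D_{i+1}$ is a difference of two consecutive elements. Call it \emph{good} if it is a multiple of $a_i$ or exceeds $a_iu_i$. Let (g) be the statement that all gaps of $D_{i+1}$ are good, for all $i\in N$.

(a)$\Rightarrow$(g). We show by downward induction on $i$ that every gap of $D_{i+1}$ has the form $g=a_j-\sum_{i<k<j}a_ku_k$ with $j>i$, and that all such gaps are good. The set $D_{n+1}$ has no gaps. Suppose that a gap $g$ of this form satisfies $g<a_iu_i$. Then
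\[
\sum_{i<k<j}a_ku_k<a_j<\sum_{i\le k<j}a_ku_k .
\]
So the second alternative of Definition~\ref{def:tel} holds for $j$, necessarily with this $i$, and $a_i\mid g$. Hence all gaps of $D_{i+1}$ are good. Now consider the progressions $s+a_i\{0,\dots,u_i\}$ that start at two consecutive elements of $D_{i+1}$ with gap $g$. If $g\le a_iu_i$, they merge into one progression of step $a_i$. Otherwise they are at distance $g-a_iu_i$. So every gap of $D_i$ is $a_i$ or $g-a_iu_i$, which completes the induction.

(g)$\Rightarrow$(b). A difference $|s-s'|$ of elements of $D_{i+1}$ is a sum of good gaps. So either $a_i\mid s-s'$, or the intervals $[s,s+a_iu_i]$ and $[s',s'+a_iu_i]$ are disjoint.

(b)$\Rightarrow$(a). If $a_j<\sum_{k<j}a_ku_k$, choose $i<j$ such that $s:=\sum_{i<k<j}a_ku_k$ satisfies $s<a_j\le s+a_iu_i$. Apply \eqref{eq:key} to $s\in D_{i+1}$ and $a_j\in D_i$.

(b)$\Rightarrow$(c). By induction, $s:=\sigma_{i+1}(\theta)$ is the largest element of $D_{i+1}\cap[0,b]$. Hence no element of $D_i\cap[0,b]$ exceeds $s+a_iu_i$. By \eqref{eq:key}, the largest one is $s+a_i\theta_i$.

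(c)$\Rightarrow$(g). Suppose that $D_{i+1}$ has a gap that is not good, and let $s<s'$ be the endpoints of the last such gap. Then $b:=s+a_i\lceil(s'-s)/a_i\rceil$ belongs to $D_i$, and $s'<b<s'+a_i$. The gap after $s'$, if there is one, is good and hence at least $a_i$. So for this capacity (c) gives $\sigma_{i+1}(\theta)=s'$. Then $\theta_i=0$ and $\sigma_i(\theta)<b$, contradicting (c).
\end{proof}

From here to the end of Section~\ref{sec:hull}, $(a,u)$ is telescoping. The main use of \eqref{eq:key} is that eliminating an integer variable preserves concavity.

\begin{lem}\label{lem:elim}
Let $f$ be concave on $D_i$ and let $\lambda\in\R$. Then
\[
s\mapsto\max\{f(s+a_ik)-\lambda k\colon k=0,\dots,u_i\}
\]
is concave on $D_{i+1}$.
\end{lem}

\begin{proof}
Let $F$ be the piecewise linear interpolation of $f$. The function $G(s):=\max\{F(s+a_ik)-\lambda k\colon k\in[0,u_i]\}$, with $k$ real, is concave on $[0,\max D_{i+1}]$, since it is a partial maximum of a jointly concave function. For $s\in D_{i+1}$, equation \eqref{eq:key} shows that the maximand is affine in $k$ between consecutive integers. The maximum is therefore attained at an integer.
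\end{proof}

Our inequalities will be indexed by the following objects.

\begin{defn}\label{def:level}
Let $j\in\{1,\dots,n+1\}$. A \emph{$j$-level vector} is a vector $t=(t_j,\dots,t_n)$ with $t_i\in D_{i+1}+a_i\{0,\dots,u_i-1\}$ for all $i\ge j$. For $j=n+1$ it is empty. Its \emph{cell} $V(t)$ is the set of $z\in\HH$ such that, for all $i\ge j$,
\begin{equation}\label{eq:cell}
z_i<u_i\ \Rightarrow\ \sigma_i(z)\ge t_i,\qquad\qquad z_i>0\ \Rightarrow\ \sigma_i(z)\le t_i+a_i.
\end{equation}
For $s\in D_{i+1}$ put $\kappa_i(s):=\min\{u_i,[t_i-s]^+/a_i\}$, and call $s$ \emph{active} if $s\le t_i<s+a_iu_i$. Define
\[
R_{n+1}:=\{0\},\qquad R_i:=\{s+a_i\kappa_i(s)\colon s\in R_{i+1}\}\cup\{t_i+a_i\}\quad(i\ge j).
\]
The vector $t$ is \emph{regular} if $R_{i+1}$ contains an active element for every $i\ge j$.
\end{defn}

By \eqref{eq:key}, $\kappa_i(s)$ is an integer, so $R_i\subseteq D_i$. Also by \eqref{eq:key}, $t_i$ and $t_i+a_i$ are consecutive elements of $D_i$.

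\begin{obs}\label{obs:cell}
Let $z\in\HH$ and $s=\sigma_{i+1}(z)$. Then \eqref{eq:cell} holds at $i$ if and only if $z_i=\kappa_i(s)$, or $s$ is active and $z_i=\kappa_i(s)+1$. Consequently $\sigma_i(V(t))\subseteq R_i$. If $t$ is regular, then $t_i\in R_i$ for all $i\ge j$, and the projection of $V(t)$ onto the coordinates $j,\dots,n$ is full-dimensional.
\end{obs}

\begin{proof}
If $s>t_i$, then \eqref{eq:cell} says that $z_i=0$. If $s+a_iu_i\le t_i$, it says that $z_i=u_i$. If $s$ is active, then $s+a_i\kappa_i(s)=t_i$, and \eqref{eq:cell} says that $\sigma_i(z)\in\{t_i,t_i+a_i\}$. This proves the first two claims. For regular $t$, downward induction gives $\sigma_i(V(t))=R_i\ni t_i$. An active element of $R_{i+1}$ then yields two points that differ by $\e_i$ in the projection of $V(t)$ onto the coordinates $i,\dots,n$. So each coordinate raises the dimension by one.
\end{proof}

\section{Facets and convex hull}\label{sec:hull}

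Given a $j$-level vector $t$ and a function $f$ on $D_j$, set $f_j:=f$ and compute, for $i=j,\dots,n$,
\begin{equation}\label{eq:rec}
\lambda_i:=f_i(t_i+a_i)-f_i(t_i),\qquad
f_{i+1}(s):=f_i\big(s+a_i\kappa_i(s)\big)-\lambda_i\kappa_i(s)\quad(s\in D_{i+1}).
\end{equation}
This defines the affine function
\[
\ell_t[f](x):=f_{n+1}(0)+\sum_{i\ge j}\lambda_ix_i .
\]
If $t$ is regular, only the values of $f_i$ on $R_i$ are needed. Since $|R_i|\le n+1$, we can then compute $\ell_t[f]$ in $\bigO(n^2)$ operations from the values of $f$ on $R_j$. The recursion is a form of sequential lifting in which every lifting problem has a closed-form solution. Inductively defined inequalities are also the basis of \cite{pw98}.

\begin{prop}\label{prop:major}
If $f$ is concave on $D_j$, then $f(\sigma_j(z))\le\ell_t[f](z)$ for all $z\in\HH$, with equality for $z\in V(t)$.
\end{prop}

\begin{proof}
Suppose that $f_i$ is concave on $D_i$. Then $\varphi(\tau):=f_i(\tau)-\lambda_i\tau/a_i$ is concave and takes the same value at the consecutive points $t_i$ and $t_i+a_i$. So $\varphi$ is nondecreasing up to $t_i+a_i$ and nonincreasing from $t_i$ on. Fix $s\in D_{i+1}$. The quantity $f_i(s+a_ik)-\lambda_ik$ differs from $\varphi(s+a_ik)$ by a constant. Therefore every $k\in\{0,\dots,u_i\}$ that satisfies \eqref{eq:cell}, with $z_i=k$ and $\sigma_i(z)=s+a_ik$, maximizes it. In particular $\kappa_i(s)$ is a maximizer, and $f_{i+1}$ is concave on $D_{i+1}$ by Lemma~\ref{lem:elim}.

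By induction we obtain, for all $i\ge j$ and $z\in\HH$,
\[
f_i(\sigma_i(z))\le f_{i+1}(\sigma_{i+1}(z))+\lambda_iz_i,
\]
with equality for $z\in V(t)$. Summing over $i$ finishes the proof.
\end{proof}

Let $T_j$ be the set of regular $j$-level vectors with $t_i+a_i\le b$ for all $i\ge j$. Since $s+a_i\kappa_i(s)\le\max\{s,t_i\}$, every $t\in T_j$ has $R_j\subseteq[0,b]$. For $j\in N$ and $J\subseteq M$, define the concave functions
\[
h_j(s):=\min\{u_j,\ (\sigma_j(\theta)-s)/a_j\},\qquad g_J(s):=\min\{v(J),\ b-s\}.
\]
Parts (b) and (c) of Proposition~\ref{prop:structure} give
\begin{equation}\label{eq:floor}
h_j(s)=\min\{u_j,\lfloor(b-s)/a_j\rfloor\}\qquad\text{for all }s\in D_{j+1}\cap[0,b].
\end{equation}

\begin{prop}[Level inequalities]\label{prop:valid}
The inequalities
\begin{align}
x_j&\le\ell_t[h_j](x), && j\in N,\ t\in T_{j+1},\label{eq:int}\\
y(J)&\le\ell_t[g_J](x), && \emptyset\ne J\subseteq M,\ t\in T_1,\label{eq:cont}
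\end{align}
are valid for $\conv Q$.
\end{prop}

\begin{proof}
Let $(x,y)\in Q$. Proposition~\ref{prop:structure}(c) gives $\sigma_j(x)\le\sigma_j(\theta)$, and so $x_j\le h_j(\sigma_{j+1}(x))$. Clearly $y(J)\le g_J(\sigma_1(x))$. Now apply Proposition~\ref{prop:major}.
\end{proof}

By \eqref{eq:rec} and \eqref{eq:floor}, the right hand side of \eqref{eq:int} has integer coefficients. It involves only $x_{j+1},\dots,x_n$. Thus \eqref{eq:int} has the same triangular form as \eqref{eq:gupte}.

\begin{examp}\label{ex:main}
Let $a=(1,2,3)$, $u=(6,1,2)$, $b=7$ and $p=0$, so that $\theta=(1,0,2)$. For $j=3$ we obtain $x_3\le2$. For $j=2$, the levels $t_3=0$ and $t_3=3$ give $x_2\le1$ and $x_2+x_3\le2$. For $j=1$ we have $h_1(s)=\min\{6,7-s\}$ and $T_2=\{(0,0),(3,0),(3,3)\}$. The first vector gives $x_1+x_2+2x_3\le6$, and the other two give $x_1+2x_2+3x_3\le7$.

Suppose that $K=\{x\in\HH\colon w^\top x\le\beta\}$. The points $(4,0,1)$, $(5,1,0)$ and $(1,0,2)$ lie in $K$, whereas $(3,1,1)$ and $(5,0,1)$ do not. This forces $0<w_1<w_2<w_3<4w_1$, so $w$ is neither divisible nor superincreasing.\hfill$\diamond$
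\end{examp}

\begin{prop}[Facets]\label{prop:facet}
Each inequality \eqref{eq:int} defines a facet of the projection of $\conv K$ onto $(x_j,\dots,x_n)$. If $p=1$, each inequality \eqref{eq:cont} defines a facet of $\conv Q$.
\end{prop}

\begin{proof}
Both polytopes are full-dimensional because $b\ge a_n$. Let $t\in T_{j+1}$ and $z\in V(t)$. Then $\sigma_{j+1}(z)\in R_{j+1}\subseteq[0,b]$. By \eqref{eq:floor}, the point $(h_j(\sigma_{j+1}(z)),z_{j+1},\dots,z_n)$ lies in the projection of $K$, and by Proposition~\ref{prop:major} it satisfies \eqref{eq:int} with equality. By Observation~\ref{obs:cell}, these points span an affine space of dimension $n-j$. For \eqref{eq:cont}, argue in the same way with the points $(z,g_M(a^\top z))$, $z\in V(t)$.
\end{proof}

To prove completeness, we decompose a given $x\in[\zero,u]$ by \emph{water-filling}. The items are taken from heaviest to lightest, and the copies of each item go to the outcomes that are currently lightest. This is a fractional version, with bounds, of the longest-processing-time rule, which Coffman, Garey and Johnson \cite{cgj} analyzed for divisible sizes.

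Formally, we construct a level $t_i$ and a random variable $X_i$ for $i=n,\dots,1$. Suppose that $t_{i+1},\dots,t_n$ and $X_{i+1},\dots,X_n$ have been constructed, with $S:=\sigma_{i+1}(X)\in R_{i+1}$. Put
\[
W_i(\tau):=\E\min\{u_i,[\tau-S]^+/a_i\}.
\]
Call the elements of $R_{i+1}+a_i\{0,\dots,u_i-1\}$ \emph{candidates}, and let $t_i$ be the smallest candidate with $W_i(t_i+a_i)\ge x_i$. Set $X_i:=\kappa_i(S)+1$ on a subevent of $\{S\text{ is active}\}$ of probability $x_i-W_i(t_i)$, and $X_i:=\kappa_i(S)$ elsewhere. The construction does not depend on $b$.

\begin{lem}\label{lem:fill}
Water-filling is well defined. It produces a regular $1$-level vector $t$ and a random vector $X\in V(t)$ with $\E X=x$ and at most $n+1$ values. If $x_i=0$, then $t_i=\min R_{i+1}$, and if $x_i>0$, then $W_i(t_i)<x_i$. The construction takes $\bigO(n^2)$ arithmetic operations, including roundings.
\end{lem}

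\begin{proof}
The function $W_i$ is continuous and nondecreasing. It increases only inside the intervals $[\tau,\tau+a_i]$ with $\tau$ a candidate, and these have disjoint interiors by \eqref{eq:key}. The largest candidate $\tau$ has $W_i(\tau+a_i)=u_i$, so $t_i$ exists. If $t_i$ is the first candidate, as happens when $x_i=0$, then $t_i=\min R_{i+1}$ and $W_i(t_i)=0$. Otherwise the preceding candidate $\tau$ gives $W_i(t_i)=W_i(\tau+a_i)<x_i$.

Since $t_i$ and $t_i+a_i$ are consecutive in $D_i\supseteq D_{i+1}$, an inactive $s$ satisfies $s+a_iu_i\le t_i$ or $s\ge t_i+a_i$. Hence
\[
W_i(t_i)=\E\,\kappa_i(S),\qquad W_i(t_i+a_i)-W_i(t_i)=\Pr(S\text{ is active}).
\]
So the required subevent exists after splitting at most one outcome in two, and $\E X_i=x_i$. As $t_i$ is a candidate, $R_{i+1}$ has an active element. By Observation~\ref{obs:cell}, $X$ satisfies \eqref{eq:cell} at $i$, and $\sigma_i(X)\in R_i$.

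The map $s\mapsto s+a_i\kappa_i(s)$ is nondecreasing, so the sets $R_i$ can be kept sorted. For $x_i>0$, a scan of the $\bigO(n)$ breakpoints of $W_i$ finds the least $\tau$ with $W_i(\tau)=x_i$. It lies in $(s,s+a_iu_i]$ for some $s\in R_{i+1}$, and then $t_i=s+a_i(\lceil(\tau-s)/a_i\rceil-1)$. Each step thus takes $\bigO(n)$ operations.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:hull}
If $(a,u)$ is telescoping, then
\[
\conv Q=\{(x,y)\in[\zero,u]\times[\zero,v]\colon (x,y)\text{ satisfies \eqref{eq:int} and \eqref{eq:cont}}\}.
\]
Given a point, one can find a violated inequality of this system, or decide that there is none, in $\bigO(n^2+p\log p)$ arithmetic operations.
\end{thm}

\begin{proof}
Proposition~\ref{prop:valid} gives one inclusion. For the other, let $(x,y)$ satisfy the system, and let $t$ and $X$ be obtained from $x$ by water-filling.

\emph{Integer variables.} We show that $t_j+a_j\le b$ for $j=n,\dots,1$. Suppose that this holds for all indices above $j$, so that $t':=(t_{j+1},\dots,t_n)\in T_{j+1}$.

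If $x_j=0$, then $t_j=\min R_{j+1}$. For $j=n$ this gives $t_n+a_n=a_n\le b$. For $j<n$ we have $t_{j+1}\in R_{j+1}$, so $t_j+a_j\le t_{j+1}+a_{j+1}\le b$.

If $x_j>0$, put $S:=\sigma_{j+1}(X)$. Then $S\in R_{j+1}\subseteq D_j\cap[0,b]$, so $S\le\sigma_j(\theta)$. Since $X\in V(t')$ and $\E X=x$, Lemma~\ref{lem:fill}, inequality \eqref{eq:int} and Proposition~\ref{prop:major} give
\begin{equation}\label{eq:step}
W_j(t_j)<x_j\le\ell_{t'}[h_j](x)=\E\,h_j(S)=W_j(\sigma_j(\theta)).
\end{equation}
Thus $t_j<\sigma_j(\theta)$. The successor of $t_j$ in $D_j$ is $t_j+a_j$, so $t_j+a_j\le\sigma_j(\theta)\le b$.

It follows that $t\in T_1$ and $X\in K$. This proves the description for $p=0$.

\emph{Continuous variables.} Let $\pi_s:=\Pr(a^\top X=s)$, where $s$ ranges over the values of positive probability. By \eqref{eq:cont} and Proposition~\ref{prop:major},
\begin{equation}\label{eq:cut}
y(J)\le\ell_t[g_J](x)=\sum_s\pi_s\min\{v(J),b-s\}\qquad\text{for all }J\subseteq M.
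\end{equation}
Form a network with an arc of capacity $y_l$ from a source to each $l\in M$, an arc of capacity $\pi_sv_l$ from each $l$ to each $s$, and an arc of capacity $\pi_s(b-s)$ from each $s$ to a sink. A cut whose source side meets $M$ in $J$ has capacity at least
\[
y(M\setminus J)+\sum_s\pi_s\min\{v(J),b-s\}\ \ge\ y(M).
\]
So some flow $\psi$ saturates all source arcs. Set $Y_l:=\psi_{ls}/\pi_s$ on the event $a^\top X=s$. Then $(X,Y)\in Q$ and $\E(X,Y)=(x,y)$.

\emph{Separation.} Check the bounds and run water-filling. If $t\notin T_1$, let $j$ be the largest index with $t_j+a_j>b$. The argument above shows that \eqref{eq:int} is violated for $j$ and $(t_{j+1},\dots,t_n)$.

If $t\in T_1$, the point lies in $\conv Q$ exactly when \eqref{eq:cut} holds. The right hand side of \eqref{eq:cut} is a concave piecewise linear function of $v(J)$, hence a minimum of finitely many functions $\mu v(J)+\nu$. For each of these, the violation is largest at $J=\{l\colon y_l/v_l>\mu\}$. So, as in \cite{cd}, it suffices to sort the ratios $y_l/v_l$ and test the $p$ initial segments. After sorting, one scan does this in $\bigO(n+p)$ operations. In either case, the violated inequality is computed from \eqref{eq:rec} in $\bigO(n^2)$ operations.
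\end{proof}

Knapsacks of $\ge$-type reduce to Theorem~\ref{thm:hull} by complementing all variables. Items heavier than the capacity can be fixed to zero, because deleting the heaviest items preserves Definition~\ref{def:tel}.

\subsection{Applications of Theorem~\ref{thm:hull}}

\subsubsection*{Superincreasing knapsacks}
We first explain how \eqref{eq:gupte} arises. By \cite[Proposition 1]{gupte}, we may replace $a_i$ by $\prod_{k<i}(u_k+1)$ and adjust $b$ without changing $K$ or $\theta$. Let $\rho_i:=\Pr(\sigma_i(X)=\sigma_i(\theta))$. The bound on $x_j$ in \eqref{eq:step} equals $u_j-(u_j-\theta_j)\rho_{j+1}$. As long as these bounds hold, water-filling gives $\rho_{n+1}=1$, $\rho_i=\rho_{i+1}$ if $\theta_i=0$, and
\[
\rho_i=[x_i-u_i+(u_i+1-\theta_i)\rho_{i+1}]^+\qquad\text{if }\theta_i\ge1 .
\]
Let $\tilde\rho$ solve the same recursion without the positive part. Once $\tilde\rho_i$ is nonpositive it stays so, and hence $\rho_i=[\tilde\rho_i]^+$. For $\theta_i\ge1$ we have $\tilde\rho_i-1=(x_i-\theta_i)+(u_i+1-\theta_i)(\tilde\rho_{i+1}-1)$. Expanding this shows that the bound on $x_j$ is the conjunction of $x_j\le u_j$ and \eqref{eq:gupte}.

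With a single continuous variable, a description of polynomial size in the original space is no longer possible.

\begin{examp}\label{ex:exp}
Let $n\ge2$, $a_i=2^{i-1}$, $u_i=1$, $p=1$, $b=2^n-1$ and $v_1=2^{n-1}-1$. For $x\in\HH$, the largest feasible value of $y_1$ is $v_1-\sum_{i<n}2^{i-1}x_ix_n$. So for each $A\subseteq\{1,\dots,n-1\}$ the inequality
\[
y_1+\sum_{i\in A}2^{i-1}(x_i+x_n-1)\le v_1
\]
is valid. At the largest feasible $y_1$, it is tight if $x_n=0$ and $x_i=1$ for all $i\in A$. It is also tight if $x_n=1$ and $x_i=0$ for all $i<n$ outside $A$. These vectors $x$ affinely span $\R^n$. Hence $\conv Q$ has at least $2^{n-1}$ facets.\hfill$\diamond$
\end{examp}

\subsubsection*{Concave functions of the weight}
Li, Wang, Chen and Dai \cite{lwcd} study the set $\{(x,\eta)\in\HH\times\R\colon\eta\le f(a^\top x)\}$ for concave $f$ and arbitrary weights. They describe its convex hull for $n=1$ and derive lifted inequalities for general $n$. For telescoping weights we obtain the convex hull in every dimension.

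\begin{cor}\label{cor:env}
Let $f\colon\R\to\R$ be concave. The convex hull of $\{(x,\eta)\in\HH\times\R\colon\eta\le f(a^\top x)\}$ is defined by $\zero\le x\le u$ and the inequalities $\eta\le\ell_t[f](x)$, where $t$ ranges over the regular $1$-level vectors. Each of the latter defines a facet. A most violated one can be found with $\bigO(n^2)$ operations and at most $n+1$ evaluations of $f$.
\end{cor}

\begin{proof}
Validity and the facet property follow from Proposition~\ref{prop:major} and Observation~\ref{obs:cell}. For $x\in[\zero,u]$, water-filling gives $t$ and $X$ with $(x,\ell_t[f](x))=\E(X,f(a^\top X))$. This point lies in the convex hull, so $t$ gives the smallest valid bound on $\eta$ at $x$.
\end{proof}

\section{Intersection of knapsacks}\label{sec:inter}

We now consider nonzero rows $w^1,\dots,w^m\in\Z^n_+$ over the same box $\HH$. A row is called telescoping, or superincreasing, if the pairs $(w^r_i,u_i)$ with $w^r_i>0$, taken in the order of their indices, have that property. Write $\sigma^r_i(x):=\sum_{k\ge i}w^r_kx_k$.

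\begin{defn}\label{def:conc}
The rows are \emph{concordant} if, whenever $w^q_i>0$ and $w^r_i>0$,
\[
\sigma^q_i(z-z')\,\sigma^r_i(z-z')\ge0\qquad\text{for all }z,z'\in\HH.
\]
\end{defn}

Equal rows are concordant. So are rows obtained from one row by setting initial segments of its coefficients to zero. Superincreasing rows with positive coefficients are always concordant, since $\sigma^r_i(z-z')$ is zero or has the sign of the last nonzero entry of $z-z'$. The same argument allows zero coefficients in superincreasing rows, provided that any two supports containing an index $i$ agree above $i$. Some restriction on the supports is needed, as an example in \cite[\S4]{gupte} shows.

\begin{thm}\label{thm:dist}
Let $w^1,\dots,w^m$ be concordant telescoping rows. For $r=1,\dots,m$, let $p_r\ge0$, let $C_r\subseteq\R\times\R^{p_r}$ be convex, and put
\[
Q_r:=\big\{(x,y^1,\dots,y^m)\in\HH\times\R^{p_1}\times\dots\times\R^{p_m}\colon\ \big((w^r)^\top x,\,y^r\big)\in C_r\big\}.
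\]
Then
\[
\conv\bigcap_{r=1}^mQ_r=\bigcap_{r=1}^m\conv Q_r .
\]
\end{thm}

The second part of Theorem~\ref{thm:gupte} is the case of two positive superincreasing rows, with $p_1=p_2=0$ and half-lines $C_1,C_2$. If each $Q_r$ is a mixed integer knapsack or a set as in Corollary~\ref{cor:env}, then Section~\ref{sec:hull} gives a linear description of the intersection that can be separated row by row.

The hypothesis on the weights cannot be replaced by a slightly weaker growth condition, even for one two-sided binary knapsack.

\begin{prop}\label{prop:sharp}
For every $\varepsilon>0$ there are $n$, positive integer weights with $a_j\ge(1-\varepsilon)\sum_{k<j}a_k$ for all $j$, and $d\le b$, such that $K^{\le}:=\{x\in\{0,1\}^n\colon a^\top x\le b\}$ and $K^{\ge}:=\{x\in\{0,1\}^n\colon a^\top x\ge d\}$ satisfy
\[
\conv(K^{\le}\cap K^{\ge})\ne\conv K^{\le}\cap\conv K^{\ge}.
\]
\end{prop}

\begin{proof}
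We start from $c=(6,6,6,9,9,13)$, a standard example from three-way number partitioning. In the partition $\{13\},\{9,9\},\{6,6,6\}$, all parts have weight at most $18$. In the partition $\{13,6\},\{9,6\},\{9,6\}$, all parts have weight at least $15$. No set containing the item $13$ has weight in $[15,18]$.

Choose an integer $L\ge1$ with $2^{-L}\le\varepsilon$, and let $\Lambda:=2^{L+6}$. For $i=1,\dots,6$, form a block of $L+1$ items with weights
\[
\Lambda^i,\ 2\Lambda^i,\ \dots,\ 2^{L-1}\Lambda^i,\ (2^L-1)\Lambda^i+c_i .
\]
The blocks before block $i$ have total weight at most $2^{L+2}\Lambda^{i-1}+49<\Lambda^i$. So each of the first $L$ weights of block $i$ exceeds the sum of all its predecessors, and the predecessors of the last one sum to less than $2^L\Lambda^i$. This gives the growth condition.

Let $B:=(2^L-1)\sum_{i=1}^6\Lambda^i$, $d:=B+15$ and $b:=B+18$. Map $\zeta\in[0,1]^6$ affinely to the point whose $i$th block is $(1-\zeta_i,\dots,1-\zeta_i,\zeta_i)$. This point has weight $B+c^\top\zeta$. By the two partitions, the image of $(1/3,\dots,1/3)$ lies in $\conv K^{\le}\cap\conv K^{\ge}$, and its last coordinate is $1/3$.

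Now let $x\in K^{\le}\cap K^{\ge}$, and let $\zeta$ list the last coordinates of its blocks. Then $a^\top x\equiv c^\top\zeta\pmod\Lambda$ and $0\le c^\top\zeta\le49$. So $c^\top\zeta\in[15,18]$, which forces $x_n=\zeta_6=0$.
\end{proof}

\subsection{A common decomposition}

The first step towards Theorem~\ref{thm:dist} is a decomposition that is optimal for all rows at once. We find it by minimizing a sum of squares, a familiar device for obtaining least majorized elements; see \cite{fm}.

\begin{lem}\label{lem:common}
Let $w^1,\dots,w^m$ be concordant telescoping rows and let $x\in[\zero,u]$. There is a random vector $X\in\HH$ with $\E X=x$ such that
\[
\E f\big((w^r)^\top X\big)\ge\E f\big((w^r)^\top X'\big)
\]
for every $r$, every concave $f\colon\R\to\R$, and every random $X'\in\HH$ with $\E X'=x$. If $kx\in\Z^n$ for a positive integer $k$, then all probabilities of $X$ can be taken to be multiples of $1/k$.
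\end{lem}

\begin{proof}
We construct the distribution of $(X_i,\dots,X_n)$ for $i=n,\dots,1$. Consider the extensions of the distribution of $(X_{i+1},\dots,X_n)$ with $X_i\in\{0,\dots,u_i\}$ and $\E X_i=x_i$. They form a nonempty compact set. Choose one that minimizes
\[
\Phi:=\sum_{q\colon w^q_i>0}\E\big[\sigma^q_i(X)^2\big].
\]
Fix $r$ with $w^r_i>0$. We claim that any two values $z,z'$ of $(X_i,\dots,X_n)$ of positive probability satisfy
\begin{equation}\label{eq:balance}
z_i<u_i\ \text{ and }\ z'_i>0\quad\Longrightarrow\quad\sigma^r_i(z')\le\sigma^r_i(z)+w^r_i .
\end{equation}
Suppose not, and put $\delta_q:=\sigma^q_i(z')-\sigma^q_i(z+\e_i)$. Then $\delta_r>0$, and concordance gives $\delta_q\ge0$ whenever $w^q_i>0$. Move a small probability $\epsilon$ from $z$ to $z+\e_i$, and the same amount from $z'$ to $z'-\e_i$. This preserves $\E X_i$ and the distribution of $(X_{i+1},\dots,X_n)$. It changes $\Phi$ by $-2\epsilon\sum_qw^q_i\delta_q<0$, a contradiction.

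Let $t^r_i$ be the minimum of $\sigma^r_i(z)$ over the values $z$ with $z_i<u_i$. If there is no such value, let $t^r_i:=\max_z\sigma^r_i(z)-w^r_i$. In both cases $t^r_i$ is a level in the sense of Definition~\ref{def:level} for the row $w^r$ restricted to its support. By \eqref{eq:balance}, all values satisfy \eqref{eq:cell} at $i$ for this row. Later steps do not affect this, since they preserve the distribution of $(X_i,\dots,X_n)$.

At the end, for every $r$, the restriction of $X$ to the support of $w^r$ lies in the cell $V(t^r)$. Proposition~\ref{prop:major}, which does not require regularity, gives
\[
\E f\big((w^r)^\top X\big)=\ell_{t^r}[f](x)\ge\E f\big((w^r)^\top X'\big).
\]

If $kx\in\Z^n$, minimize only over the extensions whose probabilities are multiples of $1/k$. Such extensions exist, since $kx_i\le ku_i$ copies can be distributed among $k$ equally likely outcomes with at most $u_i$ in each. The exchange argument applies with $\epsilon=1/k$.
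\end{proof}

\subsection{Proving the distributive property}

The second step carries the continuous variables over to the common decomposition. It is a consequence of the classical martingale characterization of the convex order \cite{strassen}; we include a direct proof.

\begin{lem}\label{lem:transfer}
Let $C\subseteq\R\times\R^p$ be convex and let $(S',Y')$ be a random point of $C$. Let $S$ be a random variable with $\E f(S)\ge\E f(S')$ for all concave $f\colon\R\to\R$. Then there is a function $Y$ of $S$ with $(S,Y)\in C$ and $\E Y=\E Y'$.
\end{lem}

\begin{proof}
Let $P\subseteq C$ be the convex hull of the values of $(S',Y')$, and let the interval $\Delta$ be its projection onto the first coordinate. Taking $f=-\dist(\cdot,\Delta)$ shows that $S\in\Delta$. So $P(s):=\{y\colon(s,y)\in P\}$ is a nonempty polytope for each value $s$ of $S$. We must show that $\E Y'$ lies in the polytope $Z:=\sum_s\Pr(S=s)P(s)$.

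For $c\in\R^p$, the function $f(s):=\max\{c^\top y\colon y\in P(s)\}$ is concave and piecewise linear on $\Delta$, so it extends to a concave function on $\R$. Therefore
\[
\max_{y\in Z}c^\top y=\E f(S)\ge\E f(S')\ge c^\top\E Y'.
\]
As $c$ is arbitrary, $\E Y'\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Only the inclusion $\supseteq$ needs proof. Let $(x,y^1,\dots,y^m)$ lie in every $\conv Q_r$, and let $X$ be given by Lemma~\ref{lem:common}. Fix $r$. There is a random pair $(X',Y')$ with mean $(x,y^r)$ such that $X'\in\HH$ and $((w^r)^\top X',Y')\in C_r$. Apply Lemma~\ref{lem:transfer} with $S=(w^r)^\top X$ and $S'=(w^r)^\top X'$. It yields a function $Y^r$ of $X$ with $\E Y^r=y^r$ and $((w^r)^\top X,Y^r)\in C_r$. The random point $(X,Y^1,\dots,Y^m)$ lies in $\bigcap_rQ_r$ and has mean $(x,y^1,\dots,y^m)$.
\end{proof}

\subsection{Applications of Theorem~\ref{thm:dist}}

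In a two-sided mixed integer knapsack, the two constraints share their continuous variables. The distributive property holds in this case too.

\begin{cor}\label{cor:two}
Let $(a,u)$ be telescoping, let $d\le b$, and let $Q':=\{(x,y)\in\HH\times[\zero,v]\colon a^\top x+y(M)\ge d\}$. Then $\conv(Q\cap Q')=\conv Q\cap\conv Q'$.
\end{cor}

\begin{proof}
Let $(x,y)\in\conv Q\cap\conv Q'$. Apply the proof of Theorem~\ref{thm:dist} with $w^1=w^2=a$ to the point $(x,y,y)$. It gives $X$ with mean $x$ and functions $Y^1,Y^2$ of $X$, both with mean $y$, such that $(X,Y^1)\in Q$ and $(X,Y^2)\in Q'$. Among the functions $Y$ of $X$ with $\E Y=y$ and $(X,Y)\in Q$, choose one that minimizes $\E\|Y-Y^2\|_1$.

Suppose that $a^\top z+\sum_lY_l(z)<d$ for some value $z$ of $X$. Then $Y_l(z)<Y^2_l(z)$ for some $l$. Since the means agree, $Y_l(z')>Y^2_l(z')$ for another value $z'$. Raise $Y_l(z)$ and lower $Y_l(z')$ slightly, keeping the mean. As $d\le b$, this preserves $(X,Y)\in Q$, and it reduces the objective. This contradiction shows that $(X,Y)\in Q\cap Q'$.
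\end{proof}

For pure integer sets we also obtain the integer decomposition property. For one divisible row without upper bounds, this corresponds to Marcotte's integer rounding result \cite{marcotte}.

\begin{cor}\label{cor:idp}
Let $F:=\{x\in\HH\colon d_r\le(w^r)^\top x\le b_r,\ r=1,\dots,m\}$, where the rows are concordant and telescoping. For every positive integer $k$, every integer point of $k\cdot\conv F$ is a sum of $k$ points of $F$.
\end{cor}

\begin{proof}
Let $kx$ be such a point, and write $x=\E X'$ with $X'\in F$. Take $X$ from Lemma~\ref{lem:common}, with all probabilities multiples of $1/k$. The functions $f=-\dist(\cdot,[d_r,b_r])$ show that $X\in F$.
\end{proof}

\section{Discussion}\label{sec:discuss}

The convex hull description and the distributive property of superincreasing knapsacks do not depend on the lexicographic order. It suffices that the greedy algorithm holds a maximal packing after each step, for every capacity. This condition is equivalent to Definition~\ref{def:tel}, and it puts superincreasing and divisible knapsacks under one proof, with or without continuous variables. The linear bound on the number of facets does not survive, by Example~\ref{ex:exp}, but separation remains quadratic in $n$.

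Three questions are left open. First, the system in Theorem~\ref{thm:hull} may contain repeated or redundant inequalities, and we have not determined a minimal subsystem in general. Second, Proposition~\ref{prop:sharp} excludes relaxing the superincreasing condition by a constant factor, but it does not show that telescoping weights are necessary for the distributive property. Third, apart from Corollary~\ref{cor:two}, our intersection results require different constraints to have disjoint continuous variables, and it would be useful to know which patterns of sharing are allowed.

\begin{thebibliography}{99}

\bibitem{abs} W.~Adams, P.~Belotti, R.~Shen, Convex hull characterizations of lexicographic orderings, \emph{J. Global Optim.} 66 (2016) 311--329.

\bibitem{bglp} M.~Barbato, R.~Grappe, M.~Lacroix, C.~Pira, Lexicographical polytopes, \emph{Discrete Appl. Math.} 240 (2018) 3--7.

\bibitem{cd} W.-K.~Chen, Y.-H.~Dai, Combinatorial separation algorithms for the continuous knapsack polyhedra with divisible capacities, arXiv:1907.03162, 2019.

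\bibitem{cgj} E.~G.~Coffman, Jr., M.~R.~Garey, D.~S.~Johnson, Bin packing with divisible item sizes, \emph{J. Complexity} 3 (1987) 406--428.

\bibitem{cddr} M.~Conforti, M.~De Santis, M.~Di Summa, F.~Rinaldi, Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective, arXiv:1811.02345, 2018.

\bibitem{fm} A.~Frank, K.~Murota, Discrete decreasing minimization, Part II: views from discrete convex analysis, arXiv:1808.08477, 2018.

\bibitem{gupte} A.~Gupte, Convex hulls of superincreasing knapsacks and lexicographic orderings, \emph{Discrete Appl. Math.} 201 (2016) 150--163; arXiv:1503.03742.

\bibitem{hartmann} M.~Hartmann, Cutting planes and the sequential knapsack problem, technical report, 1994.

\bibitem{survey} C.~Hojny, T.~Gally, O.~Habeck, H.~L\"uthen, F.~Matter, M.~E.~Pfetsch, A.~Schmitt, Knapsack polytopes: a survey, \emph{Ann. Oper. Res.} 292 (2020) 469--517.

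\bibitem{ls} M.~Laurent, A.~Sassano, A characterization of knapsacks with the max-flow-min-cut property, \emph{Oper. Res. Lett.} 11 (1992) 105--110.

\bibitem{lwcd} K.~Li, Y.-R.~Wang, W.-K.~Chen, Y.-H.~Dai, On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints, arXiv:2601.18358, 2026.

\bibitem{marcotte} O.~Marcotte, The cutting stock problem and integer rounding, \emph{Math. Program.} 33 (1985) 82--92.

\bibitem{mas} F.~M.~Muldoon, W.~P.~Adams, H.~D.~Sherali, Ideal representations of lexicographic orderings and base-2 expansions of integer variables, \emph{Oper. Res. Lett.} 41 (2013) 32--39.

\bibitem{pw98} Y.~Pochet, R.~Weismantel, The sequential knapsack polytope, \emph{SIAM J. Optim.} 8 (1998) 248--264.

\bibitem{pw95} Y.~Pochet, L.~A.~Wolsey, Integer knapsack and flow covers with divisible coefficients: polyhedra, optimization and separation, \emph{Discrete Appl. Math.} 59 (1995) 57--74.

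\bibitem{strassen} V.~Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965) 423--439.

\bibitem{wy} L.~A.~Wolsey, H.~Yaman, Continuous knapsack sets with divisible capacities, \emph{Math. Program.} 156 (2016) 1--20.

\end{thebibliography}

\end{document}
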